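\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\define}{\buildrel \Delta \over =}
\newcommand{\card}{\mathrm{card}}
\newcommand{\VG}{{\cal V}_G}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Exact Distortion Analysis of Trellis Coded Quantizers by
Synchronization of the Viterbi Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite strongly connected aperiodic graph with labelled edges, searched
by the Viterbi algorithm, serves as a quantizer for a memoryless source.
For a finite alphabet and Hamming distortion, Kieffer and Liao expressed
its asymptotic distortion through some stationary distribution of the
chain of reduced path metrics. They could single out that distribution when
the chain has only one closed class. We prove that this is so for every
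such graph when all letters have positive probability.
More generally, we allow any source alphabet and any distortion measure
with finite mean, and assume that each label is a nearest label with
positive probability. The reduced metrics started from the zero vector
then coincide with a stationary process after a time with an exponential tail,
even if other initial vectors are never forgotten. This gives the asymptotic
distortion exactly, and exponentially small error terms for finite block
length and finite look-ahead. Finally, for Hamming distortion on six letters,
the distortion of a graph with at most $N$ vertices is a rational function
of the positive letter probabilities whose largest possible degree is
$N^{\Theta(N)}$.
\end{abstract}

\section{Introduction}

Fix a finite directed graph $G$ which is strongly connected and aperiodic.
Its vertex set $\VG$ has $N$ elements, and parallel edges are allowed. Each
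edge $e$ has a label $L(e)$, and $B$ is the set of labels that occur. Let
$k$ be the least positive integer such that every ordered pair of vertices
is joined by a path of exactly $k$ edges.

The source $\{X_i\}_{i=-\infty}^{\infty}$ is i.i.d.\ with law $p$ on a
measurable space $A$, and $X_i^j$ stands for $(X_i,\ldots,X_j)$. The distortion
measure is a measurable function $d:A\times B\to[0,\infty)$. Throughout,
$\bar d(x)\define\max_b d(x,b)$ is assumed to have finite mean. For a word
$w=(x_1,\ldots,x_n)$, let $m(w)$ be the least value of
$\sum_i d(x_i,L(e_i))$ over the paths $(e_1,\ldots,e_n)$ of $G$. Our subject is
\[
D(G)\define\lim_{n\to\infty}n^{-1}E[m(X_1^n)].
\]
When $2^R$ edges leave each vertex, this is the distortion per sample of the
rate $R$ trellis coded quantizer \cite{MF} built on $G$.

The Viterbi path metrics, reduced by subtracting their minimum, form a Markov
chain. Its steady state was used to evaluate particular convolutional codes in
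\cite{CF,Best}. Kieffer and Liao \cite{KL} treated all graphs $G$, for
finite $A$ and Hamming distortion. Their Theorem~1 says that $D(G)$ is an
average over \emph{some} stationary distribution of the chain, and that this
distribution is unique \emph{if} the chain has one closed class. Their proof
rests on the finiteness of the state space. (For the worst-case
analogue of $D(G)$, see \cite{MY}.)

We remove the closed class hypothesis, the finite alphabet and the
restriction to Hamming distortion. We assume instead:
\begin{description}
\item[(C)] For each $b\in B$, the cell
$A_b\define\{x\in A: d(x,b)=\min_{b'}d(x,b')\}$ has positive probability.
\end{description}
Condition (C) does not depend on how the labels are placed on the graph. It
holds for Hamming distortion when all letters have positive probability. It
also holds for squared error and real labels when the source has an everywhere
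positive density.

Under (C), Theorem~1 shows that the chain started at the zero vector merges
exactly, and exponentially fast, with a stationary process. The law of this
process is the only stationary distribution on an explicit absorbing set
containing the zero vector, and it determines $D(G)$. Theorem~2 shows, again
under (C), that an encoder with finite look-ahead loses exponentially little.
The constants in both theorems depend on $G$, $d$ and $p$. Sections~3 and~4
show that neither the absorbing set nor (C) can be omitted from Theorem~1.
Section~5 shows that, for Hamming distortion on six letters, the bound
$N^{O(N)}$ on the number of states which follows from \cite{KL} has the right
form, since the answer itself can have size $N^{\Omega(N)}$.

The closest general results concern random products of max-plus matrices.
Mairesse \cite{Mai} relates merging from \emph{all} initial vectors to the
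occurrence of a product of rank one. Merlet \cite{Mer1} shows that this
property is generic. But quantizers repeat their labels, so their matrices
are not generic, and the property can fail even for a Gaussian source
(Section~3). Without rank one, Merlet \cite{Mer2} proves that, in a semigroup
with a projectively bounded element, an idempotent of minimal rank collapses
\emph{some} orbit to a point. He applies this to matrices taking countably
many values. The collapsed orbit need not be that of the zero vector
(Section~4). Our contribution here is to show that (C) forces the orbit of the
zero vector to collapse, and that it collapses with positive probability
for continuous sources as well.

Three familiar ideas enter the proof. Choosing a word that minimizes the
size of a set of vertices imitates the magic words of symbolic dynamics
\cite{LM}. That long cheapest routes meet a cycle of least mean weight is
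basic to max-plus spectral theory \cite{BCOQ}. The step from Lemma~2 to
Theorem~1 is Borovkov's method of renovating events, as used in \cite{Mai}.

\section{The Method}

For a word $w$, let $M_w(u,v)$ be the least distortion with which a path from
$u$ to $v$ reproduces $w$. It is $+\infty$ if there is no path of that length,
and it is finite when $w$ has at least $k$ letters. For a real vector
$s=(s(v):v\in\VG)$, the Viterbi operator and its reduced form are
\[
V(s,w)(v)\define\min_u\{s(u)+M_w(u,v)\},\qquad
\tilde V(s,w)\define V(s,w)-\min V(s,w).
\]
Thus $m(w)=\min V(0,w)$ and $\tilde V(s,ww')=\tilde V(\tilde V(s,w),w')$.
Let ${\cal S}$ be the set of real vectors with minimum $0$, and let
${\cal S}_G$ consist of $0$ and all vectors $\tilde V(0,w)$.

Write $Z(s)$ for the set of vertices at which $s$ takes its minimum. Let $r$
be the least integer such that
\[
\Pr[\card\, Z(V(0,X_1^n))=r]>0\quad\mbox{for some } n\ge1,
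\]
and put
\[
{\cal S}^*\define\{s\in{\cal S}:\ \mbox{almost surely, }
\card\, Z(V(s,X_1^n))\ge r\mbox{ for all }n\ge1\}.
\]
By the choice of $r$, we have $0\in{\cal S}^*$. By Fubini's theorem,
${\cal S}^*$ is a Borel set and is absorbing: if $s\in{\cal S}^*$, then
$\tilde V(s,X_1)\in{\cal S}^*$ almost surely.

\begin{lemma}
Assume {\rm (C)}. There exist a set $Z$ of $r$ vertices, a vertex $v_0\in Z$,
a set $F\subseteq\VG\times Z$ containing $(v_0,v_0)$, numbers
$0<\gamma\le K$, and a set $U$ of words of a common length having positive
probability, with the following property. For every $h\in U$, the entries of
the matrix $H_h\define M_h-m(h)$ equal $0$ on $F$ and lie in $[\gamma,K]$
off $F$.
\end{lemma}

{\it Proof.} There are finitely many vertices, so we can choose $n$, a set
$Z$ of size $r$, and vertices $u_0$ and $v_0\in Z$ such that
\[
U_0\define\{w\in A^n: Z(V(0,w))=Z,\ M_w(u_0,v_0)=m(w)\}
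\]
has positive probability. Take a path of $k$ edges from $v_0$ to $u_0$, with
labels $b_1,\ldots,b_k$. By (C), the set
$U_1\define A_{b_1}\times\cdots\times A_{b_k}\times U_0$ has positive
probability.

Let $h=(x_1,\ldots,x_k,w)\in U_1$. Every path has distortion at least
$\sum_i\min_b d(x_i,b)$ on the first $k$ letters, and at least $m(w)$ on the
rest. The chosen path, followed by a best path from $u_0$ to $v_0$, attains
both bounds. Hence $H_h(v_0,v_0)=0$. It also follows that every optimal path
for $h$ is optimal on $w$, and so ends in $Z$. The zero entries of $H_h$
therefore lie in $\VG\times Z$.

All entries of $H_h$ are finite and nonnegative. Classify the words of $U_1$
by the set $F$ of zero entries and by the least positive integer $K$ such that
the other entries lie in $[1/K,K]$. There are countably many classes, so one
of them has positive probability. Take it as $U$.
\hfill$\Box$\medskip

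The next lemma is the main step. While the source emits words of $U$, the
minimizing vertices are driven into $Z$. They cannot number fewer than $r$,
so they fill $Z$. All vertices of $Z$ are then tied, and nothing remains of
the initial vector.

\begin{lemma}
Assume {\rm (C)}. There exist an integer $\ell$, a set $W\subseteq A^\ell$ of
positive probability, and a map $\phi:W\to{\cal S}$ such that
\[
\tilde V(s,w)=\phi(w)
\]
whenever $w\in W$ and $\card\, Z(V(s,w'))\ge r$ for every nonempty prefix
$w'$ of $w$.
\end{lemma}

{\it Proof.} With the notation of Lemma~1, set
\[
J\define\lfloor 2K/\gamma\rfloor+1,\qquad t_1\define NJ,\qquad
t_2\define t_1+J.
\]
Let $W$ consist of all concatenations $w=h_1h_2\cdots h_{t_2}$ of words of $U$.
Fix $w$ and $s$ as in the statement, write $H_j$ for $H_{h_j}$, and define
\[
s_0=s,\qquad s_j(v)=\min_u\{s_{j-1}(u)+H_j(u,v)\},\qquad \mu_j=\min s_j.
\]
The vector $s_j$ differs from $V(s,h_1\cdots h_j)$ by a constant, so
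$\card\, Z(s_j)\ge r$ for $j\geq 1$. Since $H_j\ge0$, the sequence $\mu_j$ is
nondecreasing.

A \emph{route} from time $i$ to time $j$ is any sequence of vertices
$(u_i,\ldots,u_j)$. Its weight is $\sum_{t=i+1}^j H_t(u_{t-1},u_t)$. Call a
step \emph{free} if $(u_{t-1},u_t)\in F$. If $j-i\ge2$, any two endpoints are
joined by a route of weight at most $2K$, namely the one whose inner
vertices all equal $v_0$. Consequently:
\begin{description}
\item[($*$)] A cheapest route with given endpoints and at least two steps has
at most $J-1$ steps which are not free.
\end{description}

We first show that $\mu_{t_1+1}=\mu_{t_1}$. Take a route from time $0$ to time
$t_1$ whose weight plus $s(u_0)$ equals $\mu_{t_1}$. By ($*$), it has more than
$(N-1)J$ free steps, and they form at most $J$ runs. Some run has at least $N$
steps, and so contains a cycle of free steps. The set $F$ does not depend on
time. We may therefore follow the route up to this cycle and then go round
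the cycle, at no cost, until time $t_1+1$. This gives
$\mu_{t_1+1}\le\mu_{t_1}$, as required. Call the common value $\mu$.

Next suppose that $\mu_j=\mu_{j-1}$. A vertex of $Z(s_j)$ must then be reached
by a free step, so $Z(s_j)\subseteq Z$. Since $\card\, Z(s_j)\ge r=\card\, Z$,
the two sets are equal. In particular $v_0\in Z(s_j)$, and if $j<t_2$ the
free step $(v_0,v_0)$ gives $\mu_{j+1}=\mu_j$. By induction,
\begin{equation}
s_j(u)=\mu_j=\mu\qquad\mbox{for all } u\in Z,\ t_1<j\le t_2.
\label{tie}
\end{equation}

Finally, let $c_j(u,v)$ be the least weight of a route from $u$ at time $j$ to
$v$ at time $t_2$. (For $j=t_2$ it is $0$ if $u=v$ and $+\infty$ otherwise.)
Define
\[
\phi(w)(v)\define\min_{t_1<j\le t_2}\ \min_{u\in Z}\ c_j(u,v).
\]
This does not involve $s$. By (\ref{tie}), $s_{t_2}(v)\le\mu+\phi(w)(v)$.
For the reverse inequality, take a route attaining $s_{t_2}(v)$. By ($*$), one
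of its last $J$ steps is free. That step ends at some $u\in Z$ at a time
$j>t_1$, whence
\[
s_{t_2}(v)\ge s_j(u)+c_j(u,v)\ge\mu+\phi(w)(v).
\]
Thus $\tilde V(s,w)=s_{t_2}-\mu=\phi(w)$.
\hfill$\Box$

\begin{theorem}
Assume {\rm (C)}. There are constants $C$, $\beta$ and $0<\rho<1$, depending on
$G$, $d$ and $p$, for which the following statements hold.
\begin{description}
\item[(a)] Almost surely, for each $i$, the vector $\tilde V(0,X_j^i)$ takes
one and the same value $\bar S^i$ for all sufficiently negative $j$. Moreover,
\[
\Pr[\tilde V(s,X_1^n)\ne\bar S^n]\le C\rho^n,\qquad s\in{\cal S}^*,\ n\ge1.
\]
\item[(b)] The law $q$ of $\bar S^0$ is the only probability distribution on
${\cal S}^*$ such that, for all Borel sets ${\cal E}$,
\begin{equation}
q({\cal E})=(q\times p)\{(s,x):\tilde V(s,x)\in{\cal E}\}.
\label{stat}
\end{equation}
\item[(c)] We have
\begin{eqnarray}
D(G)&=&\int\!\!\int\min V(s,x)\,q(ds)\,p(dx),\label{formula}\\
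E[m(X_1^n)]&=&nD(G)-\beta+O(\rho^n).\label{finite}
\end{eqnarray}
\end{description}
\end{theorem}

{\it Proof.} Fix $s\in{\cal S}^*$. Outside one null set, all the vectors
$V(s,X_j^i)$ and $V(0,X_j^i)$ with $j\le i$ have at least $r$ minimizing
vertices. Outside that set, Lemma~2 shows that if $X_j^i$ contains a word of
$W$ as a block of consecutive letters, then
\begin{equation}
\tilde V(s,X_j^i)=\tilde V(0,X_{j'}^i)\qquad\mbox{for all } j'\le j.
\label{merge}
\end{equation}
Indeed, the trajectories agree at the end of that block, and they read the same
letters afterwards. Let $\alpha=\Pr[X_1^\ell\in W]>0$. The probability that $n$
consecutive letters contain no word of $W$ is at most
\[
\epsilon_n\define(1-\alpha)^{\lfloor n/\ell\rfloor}.
\]
This proves (a).

The process $\{\bar S^i\}$ is stationary, $\bar S^{i-1}$ is independent of
$X_i$, and $\bar S^i=\tilde V(\bar S^{i-1},X_i)$. Hence $q$ satisfies
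(\ref{stat}). Also $q({\cal S}^*)=1$, because each of the countably many
vectors $\tilde V(0,X_j^0)$ lies in ${\cal S}^*$ almost surely. Let $q'$ be any
solution of (\ref{stat}) on ${\cal S}^*$, and let $S'$ have law $q'$ and be
independent of the source. Then $\tilde V(S',X_1^n)$ has law $q'$, and it differs
from $\bar S^n$ with probability at most $\epsilon_n$. Letting $n\to\infty$
gives $q'=q$, which is (b).

For (c), put $\tilde S^0=0$ and $\tilde S^i=\tilde V(0,X_1^i)$. Adding up the
minima removed at each step, we get
\begin{equation}
m(X_1^n)=\sum_{i=1}^n\min V(\tilde S^{i-1},X_i).
\label{sum}
\end{equation}
For $s\in{\cal S}$ we have $0\le\min V(s,x)\le\bar d(x)$, since an edge leaves
a vertex at which $s$ vanishes. The letter $X_i$ is independent of the pair
$(\tilde S^{i-1},\bar S^{i-1})$. So the mean of the $i$-th term of (\ref{sum})
differs from the integral in (\ref{formula}) by at most
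$\epsilon_{i-1}E[\bar d(X_1)]$. These differences decay geometrically. Calling
their sum $-\beta$, we obtain (\ref{formula}) and (\ref{finite}).
\hfill$\Box$\medskip

{\it Remark.} Let the source be stationary and ergodic, with marginal law $p$
satisfying (C), and suppose that the law of $X_1^n$ has the same null sets as
$p^n$ for every $n$. A Gauss--Markov source is an example. Then (\ref{merge})
still holds almost surely, and words of $W$ occur infinitely often in both time
directions. So $\bar S^i$ exists and eventually equals $\tilde S^i$. By
(\ref{sum}), $D(G)=E[\min V(\bar S^0,X_1)]$. We claim no rate in this case.
\medskip

We now return to the setting of \cite{KL}.

\begin{corollary}
Let $A$ be finite, let $B\subseteq A$, and let $d$ be Hamming distance. Then
some word $w$ sends all states $s\in{\cal S}_G$ to the same state
$\tilde V(s,w)$. If all letters have positive probability, the chain on
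${\cal S}_G$ has exactly one closed class and one stationary distribution, and
\begin{equation}
D(G)=\frac{\sum_{s\in{\cal S}_G}\Delta_s\sum_{x\in A}p(x)\min V(s,x)}
{\sum_{s\in{\cal S}_G}\Delta_s}.
\label{cramer}
\end{equation}
Here $P$ is the transition matrix, and $\Delta_s$ is the determinant of $I-P$
with row and column $s$ deleted. The numerator and denominator are polynomials
in $p$ of degree at most $\card\,{\cal S}_G\le N^{2N}$.
\end{corollary}

{\it Proof.} Take any positive $p$. Condition (C) holds because $b\in A_b$.
Every word has positive probability, so every vector $V(0,w)$ has at least $r$
minimizing vertices. Lemma~2 therefore applies to every $s\in{\cal S}_G$ and
every $w\in W$. The state $\phi(w)$ can be reached from all states, so there is
one closed class.

It follows that $I-P$ has corank one. Its adjugate is nonzero, has constant
columns, and has rows proportional to $q$. Hence $\Delta_s=cq(s)$ with
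$c\ne0$, and (\ref{formula}) becomes (\ref{cramer}). By Lemma~1 of \cite{KL}, the
components of a vector in ${\cal S}_G$ belong to $\{0,\ldots,k\}$. Wielandt's
bound $k\le(N-1)^2+1$ gives $(k+1)^N\le N^{2N}$ for $N\ge2$, and the case $N=1$
is trivial.
\hfill$\Box$\medskip

The Viterbi encoder waits for the end of the source sequence. An
\emph{encoder with look-ahead $n$} starts at any vertex. At time $i$ it finds a
best path for $X_i^{i+n}$ from its current vertex, breaking ties by any rule,
and moves along the first edge $e_i$ of that path. The following bound does not
require survivor paths to merge.

\begin{theorem}
Assume {\rm (C)}. There are constants $C$ and $0<\rho<1$, depending on $G$, $d$
and $p$, such that for all $n$ and $t$, every encoder with look-ahead $n$
satisfies
\[
E\Big[\sum_{i=1}^t d(X_i,L(e_i))\Big]\le t\,(D(G)+C\rho^n)+C.
\]
\end{theorem}

{\it Proof.} We may assume $n\ge k$. Reversing all edges of $G$ preserves (C),
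$k$ and $D(G)$. In this proof, $V$, $\tilde V$, $W$ and $\epsilon_n$ refer to
the reversed graph. Put
\[
T_i^n\define\tilde V(0,(X_{i+n},\ldots,X_{i+1})).
\]
Up to an additive constant, $T_i^n(v)$ is the least distortion for
$X_{i+1}^{i+n}$ along a path of $G$ starting at $v$. By Theorem~1, $T_i^n$ has a
limit $T_i$ as $n\to\infty$. The limit satisfies
\begin{equation}
\min_{e:\,v\to v'}\{d(X_i,L(e))+T_i(v')\}=g_i+T_{i-1}(v),\qquad v\in\VG,
\label{bellman}
\end{equation}
where $e$ runs over the edges of $G$ leaving $v$, and $g_i=\min V(T_i,X_i)$ has
mean $D(G)$.

Replacing the first $k$ edges of a best path shows that the components of
$T_i^n$ and $T_i$ lie between $0$ and
$Y_i\define\bar d(X_{i+1})+\cdots+\bar d(X_{i+k})$. By (\ref{merge}), the two
vectors are almost surely equal on the event that
$(X_{i+n},\ldots,X_{i+k+1})$ contains a word of $W$. This event is independent
of $Y_i$, so
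\[
E\|T_i^n-T_i\|_\infty\le k\,E[\bar d(X_1)]\,\epsilon_{n-k}.
\]
Let $e_i$ lead from $v_{i-1}$ to $v_i$. This edge attains the minimum in
(\ref{bellman}) at $v=v_{i-1}$ when $T_i$ is replaced by $T_i^n$. Therefore
\[
d(X_i,L(e_i))\le g_i+T_{i-1}(v_{i-1})-T_i(v_i)+2\|T_i^n-T_i\|_\infty.
\]
Sum over $i$, use $T_0(v_0)-T_t(v_t)\le Y_0$, and take expectations.
\hfill$\Box$

\section{Example: symmetric de Bruijn graph}

We show that ${\cal S}^*$ cannot be replaced by ${\cal S}$ in Theorem~1. Let
$G$ be the de Bruijn graph whose edges are the binary strings
$(u_0,\ldots,u_j)$, where $j\geq1$. Give such an edge the real label
\[
f(u_0\oplus u_1,\ldots,u_{j-1}\oplus u_j),
\]
where $f$ changes its value whenever its last argument alone is changed. Take
a Gaussian source and squared error, so that (C) holds.

Complementing all bits preserves labels and moves every vertex. Hence the
components of $V(0,X_1^n)$ are equal in pairs. Now let $s$ have distinct
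components. Two different paths either have different label sequences or start
at different vertices. In both cases their totals, initial value plus
distortion, are almost surely different. So $V(s,X_1^n)$ almost surely has
distinct components for every $n$, and the reduced trajectories from $s$ and $0$
never meet. In particular, almost surely no matrix $M_{X_1^n}$ has the rank one
form $a(u)+b(v)$. Theorems~1 and~2 apply all the same.

Uniqueness can also fail on ${\cal S}$. Take $j=1$ and $f(x)=x$, with a binary
source and Hamming distortion. Then $\{(0,0)\}$ and $\{(0,1),(1,0)\}$ are both
closed under $\tilde V$.

\section{Example: graph with an idle label}

We show that (C) cannot be omitted from Theorem~1. Use Hamming distortion on
$\{a,b,\#\}$, with $p(a)=p(b)=1/2$. Let $G_1$ have vertices $a,b$ and an edge
labelled $y$ from each vertex $x$ to each vertex $y$, except that the edge from
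$a$ to $b$ is labelled $\#$. Let $G_2$ be a disjoint copy with the roles of $a$
and $b$ exchanged. Form $G$ by adding a bridge from $G_1$ to $G_2$ and a bridge
back. Each bridge is a path of four edges labelled $\#$.

For a word $w\in\{a,b\}^n$, let $n_{ab}$ and $n_{ba}$ count the occurrences of
$ab$ and $ba$. Their sum $\tau$ is the number of letter changes, and they differ
by at most one. We claim that the least distortion of a path ending in $G_1$ is
$n_{ab}$.

The path in $G_1$ whose vertices follow the source attains $n_{ab}$. A path with
no edge in $G_2$ never spells $ab$, so it cannot do better. Any other path ending
in $G_1$ crosses $j\ge1$ whole bridges, possibly after an initial part of a bridge
with $i$ edges. It has at most $j+1$ stretches inside $G_1$ or $G_2$. A stretch
containing $\tau'$ letter changes costs at least $(\tau'-1)/2$, and at most
$5j+i$ changes lie inside no stretch. The distortion is therefore at least
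\[
\frac{\tau-5j-i-(j+1)}{2}+4j+i\ \ge\ \frac{\tau+1}{2}\ \ge\ n_{ab}.
\]
This proves the claim. By symmetry, $s=\tilde V(0,X_1^n)$ satisfies
\[
\min_{v\in G_1}s(v)-\min_{v\in G_2}s(v)=n_{ab}-n_{ba}
={\bf 1}[X_1=a]-{\bf 1}[X_n=a].
\]
The values $0,1$ recur if $X_1=a$, and the values $-1,0$ recur if $X_1=b$. So the
finite chain started at $0$ can enter two different closed classes, and it has more
than one stationary distribution. The transition relation of \cite{KL} uses all
letters of $A$, and by Corollary~1 it has one closed class even here. The
uniqueness clause in \cite{KL} should thus be read with positive letter
probabilities.

\section{Example: counter graphs}

In this section $d$ is Hamming distance on the alphabet
$A=\{{\tt o},{\tt a},{\tt b},{\tt c},{\tt z},\#\}$, and
$\Sigma\define A\setminus\{\#\}$. Let $\delta(G)$ be the least $\delta$ for which
there are polynomials $P_1,P_2$ in $p$ of degree at most $\delta$, with $P_2$ not
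identically zero on the probability simplex, such that $P_2D(G)=P_1$ for all
positive $p$. Corollary~1 gives $\delta(G)\le N^{2N}$. We construct graphs for
which no cancellation in (\ref{cramer}) can improve on this, apart from the
constant in the exponent.

Fix $n\ge2$. For a word $y=y_0y_1\cdots$ over $\Sigma$ and a residue $j$ modulo
$n$, define the \emph{counter}
\[
\chi_j(y)\define\card\{t\equiv j-1: y_t\in\{{\tt b},{\tt c}\}\}
-\card\{t\equiv j: y_t={\tt a}\}.
\]
Call $y$ \emph{good} if it contains no ${\tt z}$ and:
\begin{description}
\item[(i)] it is a concatenation of letters ${\tt o}$, letters ${\tt c}$, and
blocks $({\tt a}{\tt o}^{n-1})^i{\tt b}$ with $i\ge1$;
\item[(ii)] deleting every ${\tt o}$ and ${\tt c}$ leaves a power of
${\tt a}^n{\tt b}$;
\item[(iii)] ${\tt c}$ occurs only at positions $t\equiv-1$;
\item[(iv)] $\chi_j(y)\ge1$ for every $j$.
\end{description}

\begin{lemma}
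Every good word has length at least $\nu\define n^{n-1}$. There is a good word
$y^*$ which begins with ${\tt o}^{2n+2}$ and on whose prefixes all counters lie
in $[0,n]$.
\end{lemma}

{\it Proof.} By (i) and (ii), every block has $i=n$. A block starting at a
position $t\equiv j$ lowers $\chi_j$ by $n$ and then raises $\chi_{j+1}$ by $1$.
By (iii), a letter ${\tt c}$ raises $\chi_0$ by $1$. So
$\sum_{j=0}^{n-1}n^j\chi_j$ goes up by one at each ${\tt c}$, and no block
increases it. By (iv), its final value is at least $\nu$.

To obtain $y^*$, start with ${\tt o}^{2n+2}$ and count in base $n$ from
$0\cdots0$ to $1\cdots1$, with the counters as digits. Use ${\tt c}$ to add one.
Use a block to carry whenever a digit reaches $n$. Use letters ${\tt o}$ to wait
for the required residue.
\hfill$\Box$\medskip

The graphs are assembled from \emph{links}. A link of type $(\Lambda,\kappa)$
from $u$ to $v$, where $\emptyset\ne\Lambda\subseteq\Sigma$ and
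$\kappa\in\{0,1\}$, has its own middle vertex. For each label in $\Lambda$, an
edge leads from $u$ to the middle. From the middle to $v$ there is one edge
labelled $\#$ if $\kappa=1$, and one edge for each label in $\Sigma$ if
$\kappa=0$. On a source pair $(x,x')\in\Sigma^2$, the least distortion across the
link is $\kappa+{\bf 1}[x\notin\Lambda]$. We say that the link \emph{reads} $x$,
and call this distortion minus one its \emph{excess}.

The graph $G_n$ has four \emph{components}, each with entry and exit vertices.
\begin{itemize}
\item For each of (i), (ii), (iii), take a complete deterministic automaton over
$\Sigma$ which accepts the words without ${\tt z}$ that satisfy the condition.
It can be chosen with $O(n)$ states, all reachable, and with ${\tt z}$ leading
from every state to a rejecting sink. Replace each transition on a letter $x$ by
a link of type $(\{x\},1)$. The entry is the initial state, and the exits are the
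\emph{rejecting} states. A walk from entry to exit reading $y$ can have excess
$0$ if $y$ is rejected. It has excess at least $1$ if $y$ is accepted.
\item The \emph{ring} has the residues modulo $n$ as vertices, all of them
entries and exits, with a link from each $i$ to $i+1$. The link leaving $0$ has
type $(\{{\tt a}\},0)$. The link leaving $-1$ has type
$(\Sigma\setminus\{{\tt b},{\tt c}\},1)$. The others have type $(\Sigma,1)$. The
walk which enters at $-j$ and reads $y$ has excess $\chi_j(y)$.
\end{itemize}
The components are joined by \emph{outer edges}, all labelled ${\tt z}$. A hub
vertex $\omega$ has a loop. A path of $2n+1$ edges leaves $\omega$, and its last
vertex has an edge to every entry. Every exit has an edge to $\omega$.

The graph $G_n'$ is $G_n$ with a fifth component attached in the same way. This
component is one vertex, both entry and exit, with a link of type $(\Sigma,1)$ to
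itself. Its excess is always $0$. Both graphs are strongly connected and
aperiodic, and have $O(n)$ vertices. A closed path at $\omega$ consists of outer
edges and \emph{visits} to components, and each visit is immediately preceded by
at least $2n+2$ outer edges.

\begin{lemma}
If all letters of $\Sigma$ have positive probability, then $D(G_n)>D(G_n')$. If
in addition $p(\#)=0$ and $p({\tt z})=1-\theta$, then
\begin{equation}
0<D(G_n)-D(G_n')\le\sum_{l\ge\nu}l\,\theta^l.
\label{gap}
\end{equation}
\end{lemma}

{\it Proof.} We begin with the upper bound. Take an optimal path in $G_n'$ for a
long word over $\Sigma$, and close it at $\omega$ at a bounded extra cost. Consider
a visit to the fifth component, reading $y$. If $y$ is not good, the visit can be
replaced by one of the same duration in $G_n$ with excess at most $0$. If $y$ is
good, it can be replaced by a visit to the ring with excess at most the length of
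$y$. The probability of reading a good word of length $l$ from a given time is at
most $\theta^l$, and it is zero for $l<\nu$. Summing over times and lengths gives
the upper bound.

For the strict inequality, let $y^*$ have length $l$, and let $Y$ be obtained by
inserting ${\tt o}$ after each of its letters. We claim that every closed path at
$\omega$ in $G_n$ has distortion greater than $l$ on a word
${\tt z}^iY{\tt z}^j$.

Let $I_0$ be the set of $2l$ times occupied by $Y$, and let $I$ be the set of times
spent on visits. An outer edge costs $1$ in $I_0$ and $0$ elsewhere. So the
distortion is at least
\begin{equation}
\card(I_0\setminus I)+\tfrac12\card\, I+\xi
\ =\ l+\tfrac12\card(I_0\setminus I)+\tfrac12\card(I\setminus I_0)+\xi,
\label{count}
\end{equation}
where $\xi$ is the total excess of the visits.

A visit with negative excess is a visit to the ring which reads an ${\tt a}$. Apart
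from letters ${\tt z}$, it thus reads a segment $y'$ of $y^*$. If $y''$ is the part
of $y^*$ before this segment, the excess is $\chi_t(y''y')-\chi_t(y'')$ for some
residue $t$. By Lemma~3 this is at least $-n$. Since it is negative,
$\chi_t(y'')>0$, so $y''$ includes the initial ${\tt o}^{2n+2}$. The $2n+2$ outer
edges before the visit therefore lie in $I_0\setminus I$, and they contribute $n+1$
to the right side of (\ref{count}). These sets of outer edges are disjoint for
different visits. Hence (\ref{count}) exceeds $l$ whenever $I\ne I_0$. If $I=I_0$,
a single visit reads $y^*$, and its excess is at least $1$ because $y^*$ is good.
The claim follows. In $G_n'$, on the other hand, the fifth component gives a closed
path with distortion $l$ whenever $i\ge2n+2$ and $j\ge1$.

If $j_0$ is large enough, an optimal path in $G_n$ meets $\omega$ during every run
${\tt z}^{j_0}$ of the source. Otherwise it would spend all but $2n+2$ steps of the
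run in one component, paying at least $1$ per link, whereas a detour through
$\omega$ with the same endpoints costs at most $2k$. Consequently, within each
occurrence of
\[
{\tt z}^{j_0+2n+2}\,Y\,{\tt z}^{j_0+1},
\]
the optimal path contains a closed path which can be improved in $G_n'$ by at least
$1$. Disjoint occurrences of this word have positive frequency. Hence
$D(G_n)>D(G_n')$.
\hfill$\Box$

\begin{theorem}
Consider Hamming distortion on the six-letter alphabet $A$. There is a constant
$c>0$ such that, for all large $N$, the following hold among strongly connected
aperiodic graphs with at most $N$ vertices.
\begin{description}
\item[(a)] The largest value of $\delta(G)$ lies between $N^{cN}$ and $N^{2N}$.
\item[(b)] For the source which is equiprobable on the five letters of $\Sigma$,
some $D(G)$ is a rational number whose reduced denominator has at least $N^{cN}$
binary digits.
\end{description}
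\end{theorem}

{\it Proof.} For $0\le\theta\le1$, let $p_\theta$ give probability $1-\theta$ to
${\tt z}$ and $\theta/4$ to each of ${\tt o},{\tt a},{\tt b},{\tt c}$. Let
$f(\theta)$ be the value of $D(G_n)-D(G_n')$ for this source.

The segment $\{p_\theta\}$ lies on the boundary of the simplex, so we first check
that degree bounds persist there. Changing one source letter changes $m$ by at most
$1$. By coupling, $D(G)$ is thus continuous in $p$ on the closed simplex. Take
$P_1,P_2$ as in the definition of $\delta(G)$. Approximate our segment by interior
segments on which $P_2$ is not identically zero. Restrict $P_1,P_2$ to each of these,
and scale them so that $\max_{0\le\theta\le1}|P_2|=1$. Then $|P_1|\le1$ on $[0,1]$,
since $0\le D(G)\le1$. Along a subsequence, the restricted polynomials converge. In
the limit we obtain an identity $P_2(\theta)D(G)=P_1(\theta)$ on $\{p_\theta\}$, with
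$P_2\ne0$ and both degrees at most $\delta(G)$.

Apply this to $G_n$ and $G_n'$. It gives a nonzero polynomial $Q$ such that $Qf$ is
a polynomial of degree at most $\delta(G_n)+\delta(G_n')$. By (\ref{gap}), $Qf$ is
not identically zero and is $O(\theta^\nu)$ as $\theta\to0$. Hence
\[
\delta(G_n)+\delta(G_n')\ge\nu=n^{n-1}.
\]
Both graphs have $O(n)$ vertices, so this and Corollary~1 prove (a).

For (b), take $\theta=4/5$. Each of the two distortions is a long-run average of a
finite Markov chain with rational transition probabilities and costs, and so is
rational. By (\ref{gap}),
\[
0<f(4/5)\le(5\nu+20)(4/5)^\nu.
\]
The product of the two denominators is at least $1/f(4/5)$. One of them therefore
has $\Omega(\nu)$ binary digits.
\hfill$\Box$\medskip

The computation behind (\ref{cramer}) applies to any deterministic finite-state
machine which reads the source, has one closed class, and pays a fixed cost on each
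transition. If its average cost equals $D(G)$ for all positive $p$, it must have at
least $\delta(G)$ states. By Theorem~3, the chain of Kieffer and Liao is therefore
optimal among such machines in the worst case, up to the constant in the exponent.

\end{document}
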